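\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\title{Rank-Adaptive Multilevel Newton:\\ Quadratic Convergence on Coarse Levels of Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive multilevel Newton method of Tsipinakis, Parpas and Voigt converges
quadratically on strongly convex functions, but every iteration may reject all
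coarse models and end with a full Newton step. We show that the same coarse step
and the same acceptance test give quadratic convergence without convexity and
without the full step, if the levels are built from the gradients at rejected
trial points. We assume a Lipschitz Hessian and a local error bound. If the
Hessian has rank $r$ on the solution set, a run started near that set uses only
models of dimension at most $r$ and rejects at most $r$ trials in total. The rank
need not be known, and the Hessian may be indefinite and of full rank at the
iterates. A globally convergent version attains Newton's constant
asymptotically. The dimension $r$ is optimal: with one gradient and one smaller
model per iteration, every method, even with memory and randomization, has order
at most $(1+\sqrt5)/2$ on a suitable random objective.
\end{abstract}

\noindent\textbf{Key words.} multilevel methods, Newton's method, error bounds,
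non-isolated minimizers, quadratic convergence, lower bounds.

\noindent\textbf{MSC codes.} 90C30, 90C26, 49M15, 65K05.

\section{Introduction}
Let $f:\R^n\to\R$ be twice continuously differentiable, and consider the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n} f(x).
\end{equation}
A multilevel Newton method replaces the $n\times n$ Newton system by its
restriction to a subspace, called a coarse level. Such steps are cheap, but in
general they converge only linearly.

Tsipinakis, Parpas and Voigt \cite{TPV} recover the quadratic rate with a
look-ahead test. Their method, AML--Newton, accepts a coarse step only if the
restriction operator retains a fraction $\sigma$ of the gradient at the
\emph{new} point. If no coarse level passes, it takes a Newton step on the fine
level $\R^n$. For a $\mu$-strongly convex function with $L$-Lipschitz Hessian,
their main result \cite[Theorem 4.2]{TPV} is
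\begin{equation}\label{eq:source}
  \|\nabla f(x_{k+1})\|\le
  \frac{L\,\xi^4\max\{1,\xi\}}{2\sigma\mu^2\omega^4}\,\|\nabla f(x_k)\|^2 ,
\end{equation}
where the singular values of the restriction operators lie in $[\omega,\xi]$.

Estimate \eqref{eq:source} does not say which level is used, and it allows every
iteration to cost more than a Newton iteration. For example, if $f$ is quadratic,
the restricted gradient vanishes after a coarse step, so the step is rejected
unless it solves \eqref{eq:problem}. Strong convexity is a second limitation.
Coarse models are most attractive when the Hessian has few significant
eigenvalues, and then $\mu$ is tiny or zero. This leads to the question studied
here.
\begin{center}
\emph{When can coarse steps alone converge quadratically,\\
and how large must the coarse models be?}
\end{center}

\subsection*{Rank-Adaptive Multilevel Newton Method}
Under a local error bound, the required dimension is exactly the rank $r$ of the
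Hessian at the solution. Near the solution set, all gradients point almost into
one $r$-dimensional space, the range of that Hessian. A rejected trial therefore
reveals a direction of this space that the current level lacks. We add this
direction and keep the enlarged level for later iterations. One multiplication by
the Hessian prevents the small errors in these directions from being amplified.
As a result, at most $r$ rejections can occur, and all coarse Hessians are
uniformly positive definite although the full Hessian need not be. No
regularization is used. We call the method RAML--Newton.

\subsection*{Related Work}
Multilevel optimization goes back to \cite{Nash,GST}. Newton-type versions are
analyzed in \cite{HKP,TP}, and the Randomized Subspace Newton (RSN) method in
\cite{RSN}. The look-ahead test is used in \cite{TPreg,TPV}. We take this test and
the one-step estimate in Lemma~\ref{lem:step} from \cite{TPV}. The recent method of
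\cite{TV} has a global $\mathcal O(k^{-2})$ rate without trial steps, but it takes
only finitely many coarse steps.

The closest local results for subspace methods are the following. Fuji, Poirion
and Takeda \cite{FPT} show that their Gaussian subspace method is only linearly
convergent at a nondegenerate minimizer, and they prove a superlinear rate in a
rank-deficient setting. Higuchi, Poirion and Takeda \cite[Theorem 3.4]{HPT} prove a
quadratic rate for a random subspace method when $f$ varies only along a fixed
linear subspace and is strongly convex on it. Cartis, Shao and Tansley \cite{CST}
adapt the sketch size to the unknown rank of a low-rank function and prove global
complexity bounds. We do not assume that $f$ is constant along any direction, and
our rank condition concerns only the solution set.

In the full space, regularized Newton methods converge quadratically under an
error bound \cite{LFQY,YZS,RB1}. Rebjock and Boumal \cite{RB2} obtain every order
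below two for trust regions with truncated conjugate gradients. The alignment of
the gradient with the dominant eigenspace of the Hessian is central to their work
\cite[Lemma 4.1]{RB2}, and it was observed in neural networks in \cite{GRD}. Our
Lemma~\ref{lem:geometry} is a quantitative form of these known facts. Growing a
basis from gradients is familiar from reduced-Hessian quasi-Newton methods
\cite{GL}, and multiplying it by the Hessian is a step of subspace iteration.
Limits on the order of convergence were studied for scalar equations in
\cite{BWW}. Our lower bound uses Gaussian conditioning under adaptive information,
a standard tool in information-based complexity \cite{TWW}.

\subsection*{Contributions}
\begin{enumerate}
\item We replace strong convexity in \cite[Theorem 4.2]{TPV} by an error bound and
prove quadratic convergence with models of dimension at most $r$
(Theorem~\ref{thm:main}). A whole run rejects at most $r$ trials. For our choice
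of levels, this settles the question of the cost per iteration that is left open
in \cite{TPV}. A restarted version converges globally and has Newton's constant
$L/(2\mu^2)$ in the limit (Theorem~\ref{thm:global}).
\item For strongly convex functions, \eqref{eq:source} holds with $\xi=\omega=1$
from every starting point (Theorem~\ref{thm:strong}). If strong convexity is due
only to a small regularizer, then down to a gradient norm proportional to the size
of the regularizer, the rate holds on coarse levels and with a constant that does
not depend on that size (Theorem~\ref{thm:perturbed}).
\item We prove that the dimension $r$ cannot be reduced, even by one
(Theorem~\ref{thm:lower}). We also show that the quadratic rate stated for RSN in
\cite[Theorem 4.10]{TPV} does not hold (Section~\ref{sec:rsn}).
\end{enumerate}

\section{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(x,\rho)$ for the
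closed ball with center $x$ and radius $\rho$. Along a sequence $(x_k)$ we
abbreviate $\nabla f_k:=\nabla f(x_k)$ and $H_k:=\nabla^2f(x_k)$.

\subsection{The Error Bound Condition}
Define the closed set $S:=\{x:\nabla f(x)=0,\ \nabla^2f(x)\succeq0\}$. It contains
all local minimizers.

\begin{assumption}\label{ass}
There are an open set $\Omega\subseteq\R^n$, constants $\mu,L>0$ and an integer
$1\le r\le n$ such that
\begin{enumerate}
\item[(a)] $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ whenever the segment $[x,y]$
lies in $\Omega$;
\item[(b)] $\mu\dist(x,S)\le\|\nabla f(x)\|$ for all $x\in\Omega$;
\item[(c)] $\rank\nabla^2f(z)\le r$ for all $z\in S\cap\Omega$.
\end{enumerate}
\end{assumption}

Condition (c) only names the rank, since $r=n$ is allowed. The functions in
\eqref{eq:source} satisfy the assumption with $\Omega=\R^n$ and $r=n$. Near a local
minimizer, the Polyak--\L{}ojasiewicz (PL) inequality implies (b) for some
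$\mu>0$ \cite{RB1}.

A typical example with $r\ll n$ is $f=\frac12\|\Phi\|^2$, where $\Phi:\R^n\to\R^r$
is of class $C^3$, near a zero of $\Phi$ at which the Jacobian has full row rank.
For instance, $f(x)=\frac18(\|x\|^2-1)^2$ has Hessian
$xx^\top+\frac12(\|x\|^2-1)I$. Its rank is one on the unit sphere and $n$ at all
other nearby points, and for $n\ge2$ it is indefinite just inside the sphere.

\subsection{Coarse Steps and the Look-Ahead Test}
A \emph{level} is a subspace $V\subseteq\R^n$. Its prolongation operator $P$ has an
orthonormal basis of $V$ as columns, and its restriction operator is $R:=P^\top$.
The Galerkin model of $f$ at $x_k$ has gradient $R\nabla f_k$ and Hessian $RH_kP$.
If this matrix is positive definite, the minimizer of the model gives the
\emph{trial point}
\begin{equation}\label{eq:trial}
  y:=x_k-P(RH_kP)^{-1}R\nabla f_k .
\end{equation}
Given $\sigma\in(0,1]$, the look-ahead test of \cite{TPV} is
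\begin{equation}\label{eq:test}
  \|R\nabla f(y)\|\ge\sigma\|\nabla f(y)\| .
\end{equation}
For $V=\{0\}$ we set $y:=x_k$ and read the left-hand side as zero. For $V=\R^n$
the test always holds.

\section{A Multilevel Method That Builds Its Levels}
Suppose that \eqref{eq:test} fails. Then $\nabla f(y)\notin V$, and we may define
\begin{equation}\label{eq:q}
  q:=\frac{(I-PR)\nabla f(y)}{\|(I-PR)\nabla f(y)\|},\qquad
  \widehat V:=V+\spn\{q\}.
\end{equation}
We use one of two rules to obtain the next level $V^+$ from $\widehat V$.
\begin{enumerate}
\item[(A)] Set $u:=q-P(RH_kP)^{-1}RH_kq$ and $p:=H_ku/\|H_ku\|$. Append the column
$p$ to $P$, so that $V^+:=V+\spn\{p\}$.
\item[(B)] Set $V^+:=H_k\widehat V$ and compute an orthonormal basis of it.
\end{enumerate}
We say that the method \emph{breaks down} if $H_k$ is not positive definite on $V$
or on $\widehat V$. Otherwise both rules give $\dim V^+=\dim V+1$. For (B) this
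holds because $H_k$ is injective on $\widehat V$. For (A), the vector $u$ is a
nonzero element of $\widehat V$ with $RH_ku=0$, so $p$ is well defined and
orthogonal to $V$.

\begin{algorithm}[RAML--Newton]\label{alg:local}
Choose $x_0\in\R^n$, $\sigma\in(0,1]$, a tolerance $\tau\ge0$, and rule (A) or (B).
Set $k:=0$ and $V:=\{0\}$, and repeat the following steps.
\begin{enumerate}
\item Compute $y$ from \eqref{eq:trial}. If $\|\nabla f(y)\|\le\tau$, return $y$.
\item If \eqref{eq:test} holds, \emph{accept}: set $x_{k+1}:=y$, increase $k$ by
one, and keep $V$.
\item Otherwise \emph{reject}: keep $k$ and $x_k$, and replace $V$ by $V^+$.
\end{enumerate}
\end{algorithm}

If $\tau=0$ and the method returns $y$, we define all later iterates to be $y$.
The method uses none of $\mu$, $L$ and $r$.

An iteration without rejections on a level of dimension $d$ needs one gradient,
one $d\times d$ Galerkin matrix and $\mathcal O(nd+d^3)$ further operations. Under
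rule (A), a rejection that leads to dimension $d$ adds one gradient, the three
products $H_kq$, $H_ku$, $H_kp$, and $\mathcal O(nd)$ operations, since the
Cholesky factor only gains a row. Under rule (B) it adds one gradient, $2d$
Hessian--vector products and $\mathcal O(nd^2)$ operations. In return, rule (B)
has the larger guaranteed region of convergence. To treat both rules together, put
\begin{equation}\label{eq:chi}
  \chi:=\begin{cases}\sqrt r&\text{for rule (A)},\\ 1&\text{for rule (B)},\end{cases}
  \qquad \beta:=\sqrt{1-\sigma^2}.
\end{equation}

Directions collected far from $S$ may be useless near $S$. For arbitrary starting
points we therefore add restarts, and fall back on an inexpensive method such as
Gradient Descent.

\begin{algorithm}[Restarted RAML--Newton]\label{alg:global}
Choose $x_0$, a largest admissible dimension $s$, and rule (A) or (B). The
iterates are computed in cycles, the first of which starts at index $0$. A cycle
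that starts at index $j$ runs Algorithm~\ref{alg:local} from $x_j$, with $\tau=0$
and $\sigma=\sigma_j:=\sqrt{1-1/(j+2)}$, to produce $x_{j+1},x_{j+2},\dots$ It ends
in one of two ways.
\begin{enumerate}
\item If it has produced $x_{2j+1}$, the next cycle starts at index $2j+1$.
\item Iteration $k$ \emph{fails} if it breaks down, if it needs
$\dim\widehat V>s$, or if it would accept a point $y$ with
$\|\nabla f(y)\|>\frac12\|\nabla f_k\|$. The inexpensive method is then run from
$x_k$ until it finds a point $x_{k+1}$ with
$\|\nabla f_{k+1}\|\le\frac12\|\nabla f_k\|$, and the next cycle starts at index
$k+1$.
\end{enumerate}
\end{algorithm}

\section{Convergence Analysis}
We first prove the local rate and then globalize it. After that we return to
strongly convex functions, and finally we prove the lower bound.

\subsection{Functions with an Error Bound}
The first lemma is the orthonormal case of \cite[Lemma 4.1]{TPV}, with positive
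definiteness required only on the level.

\begin{lemma}\label{lem:step}
Let $RH_kP\succeq\mu'I$ with $\mu'>0$, and let $y$ be given by \eqref{eq:trial}.
Then $\|y-x_k\|\le\|\nabla f_k\|/\mu'$. If moreover $\nabla^2f$ is $L$-Lipschitz
on $[x_k,y]$ and \eqref{eq:test} holds, then
\[
  \|\nabla f(y)\|\le\frac{L}{2\sigma\mu'^2}\|\nabla f_k\|^2 .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\|P\|,\|R\|\le1$. By \eqref{eq:trial} we have
$R(\nabla f_k+H_k(y-x_k))=0$. Hence
\[
  \sigma\|\nabla f(y)\|\overset{\eqref{eq:test}}{\le}
  \big\|R\big(\nabla f(y)-\nabla f_k-H_k(y-x_k)\big)\big\|
  \le\frac L2\|y-x_k\|^2 . \qedhere
\]
\end{proof}

The error bound enters only through the next lemma.

\begin{lemma}\label{lem:geometry}
Let Assumption~\ref{ass} hold and let $\bar x\in S\cap\Omega$. Let
$\bar H:=\nabla^2f(\bar x)$, and let $\Pi$ be the orthogonal projector onto
$\ker\bar H$. Then $\bar H\succeq\mu(I-\Pi)$. Moreover, if
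$B(x,\|x-\bar x\|)\subseteq\Omega$, then
\begin{equation}\label{eq:cone}
  \|\Pi\nabla f(x)\|\le\frac{3L}{2\mu}\|x-\bar x\|\,\|\nabla f(x)\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar Hv=\lambda v$ with $\lambda>0$ and $\|v\|=1$. For small $t>0$, let $z$ be
a point of $S$ nearest to $\bar x+tv$. Then $\|z-\bar x\|\le2t$. The gradient
vanishes at $z$ and at $\bar x$, so (a) gives $\|\bar H(z-\bar x)\|\le2Lt^2$, and
thus $|v^\top(z-\bar x)|\le2Lt^2/\lambda$. By (b) and (a),
\[
  \mu\Big(t-\frac{2Lt^2}{\lambda}\Big)\le\mu\|\bar x+tv-z\|
  \le\|\nabla f(\bar x+tv)\|\le\lambda t+\frac L2t^2 .
\]
Dividing by $t$ and letting $t\to0$ gives $\lambda\ge\mu$, which is the first
claim.

Now let $z$ be a point of $S$ nearest to $x$, and put $\rho:=\|x-\bar x\|$. Both
$z$ and $\bar x$ lie in $B(x,\rho)$. Since $\nabla f(z)=0$ and $\Pi\bar H=0$,
\[
  \Pi\nabla f(x)=\Pi\int_0^1\big(\nabla^2f(x+t(z-x))-\bar H\big)(x-z)\,\mathrm dt .
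\]
The matrix in the integrand has norm at most $L(1+t)\rho$, and
$\|x-z\|\le\|\nabla f(x)\|/\mu$ by (b). This proves \eqref{eq:cone}.
\end{proof}

The following proposition is the main step. We state it for a general matrix
$\bar H$ and a general tolerance, so that it also applies to perturbed problems.

\begin{proposition}\label{prop:core}
Let $\sigma\in(0,1)$, $\mu,L>0$ and $r\ge1$. Let $\bar H$ be a symmetric matrix of
rank at most $r$ with $\bar H\succeq\mu(I-\Pi)$, where $\Pi$ is the orthogonal
projector onto $\ker\bar H$. Put $\gamma:=\|\nabla f_0\|$ and
$\mathcal B:=B(x_0,3\gamma/\mu)$, and suppose that
\[
  0\le\eps\le\frac{\beta}{8\chi},\qquad \frac{L\gamma}{\mu^2}\le\frac\sigma2 .
\]
Suppose also that $\nabla^2f$ is $L$-Lipschitz on $\mathcal B$ and that, for all
$x\in\mathcal B$,
\begin{align}
  \|\nabla^2f(x)-\bar H\|&\le\eps\mu, \label{eq:h1}\\
  \|\Pi\nabla f(x)\|&\le\eps\|\nabla f(x)\|\quad\text{if }\|\nabla f(x)\|>\tau .
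  \label{eq:h2}
\end{align}
Then Algorithm~\ref{alg:local} does not break down, all spaces $V$ and $\widehat V$
have dimension at most $r$, and at most $r$ trials are rejected. Every trial point
lies in $\mathcal B$ and satisfies $\|y-x_k\|\le\frac4{3\mu}\|\nabla f_k\|$. Every
accepted step satisfies
\begin{equation}\label{eq:corerate}
  \|\nabla f_{k+1}\|\le\frac{L}{2\sigma\mu^2(1-2\chi\eps)^2}\|\nabla f_k\|^2
  \le\frac{L}{\sigma\mu^2}\|\nabla f_k\|^2\le\frac12\|\nabla f_k\| .
\end{equation}
\end{proposition}
\begin{proof}
Put $\delta:=\chi\eps$, so that $\eps\le\delta\le\beta/8\le1/8$. We show by
induction that the following statements hold before each trial.
\begin{enumerate}
\item[(i)] $\|\nabla f_k\|\le2^{-k}\gamma$ and
$\|x_k-x_0\|\le3(1-2^{-k})\gamma/\mu$.
\item[(ii)] $\dim V\le r$. Under rule (A), each column $p$ of $P$ satisfies
$\|\Pi p\|\le2\eps$. Under rule (B), $\|\Pi P\|\le2\eps$.
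\end{enumerate}
They hold initially. Suppose that they hold before some trial. Under either rule,
(ii) gives
\begin{equation}\label{eq:tilt}
  \|\Pi P\|\le2\delta ,
\end{equation}
where for rule (A) we bound the spectral norm by the Frobenius norm. Since
$x_k\in\mathcal B$, every unit vector $v$ satisfies
\begin{equation}\label{eq:curv}
  v^\top H_kv\overset{\eqref{eq:h1}}{\ge}v^\top\bar Hv-\eps\mu
  \ge\mu\big(1-\|\Pi v\|^2-\eps\big).
\end{equation}
Consequently,
\[
  RH_kP\succeq\mu(1-4\delta^2-\delta)I\succeq\mu(1-2\delta)I\succeq\tfrac34\mu I .
\]
The trial point is thus well defined. Lemma~\ref{lem:step} gives
$\|y-x_k\|\le\frac4{3\mu}\|\nabla f_k\|\le3\cdot2^{-k-1}\gamma/\mu$. Hence
$\|y-x_0\|\le3(1-2^{-k-1})\gamma/\mu$ and $y\in\mathcal B$. If the method returns
$y$, there is nothing more to prove. So assume that $\|\nabla f(y)\|>\tau$.

\emph{Accepted trial.} Lemma~\ref{lem:step} with $\mu'=\mu(1-2\delta)$ gives the
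first inequality in \eqref{eq:corerate}. The second follows from
$1-2\delta\ge3/4$, and the third from $L\|\nabla f_k\|\le L\gamma\le\sigma\mu^2/2$.
So (i) holds for $k+1$, and (ii) is unchanged.

\emph{Rejected trial.} Let $w:=\nabla f(y)/\|\nabla f(y)\|$. Then $\|Rw\|<\sigma$,
so $\|(I-PR)w\|>\beta$. Therefore
\[
  \|\Pi q\|\overset{\eqref{eq:q}}{\le}\frac{\|\Pi w\|+\|\Pi P\|}{\beta}
  \overset{\eqref{eq:h2},\eqref{eq:tilt}}{\le}\frac{3\delta}{\beta}\le\frac38 .
\]
The columns of $P$ together with $q$ form an orthonormal basis of $\widehat V$. By
the Cauchy--Schwarz inequality, every unit vector $v\in\widehat V$ satisfies
\[
  \|\Pi v\|^2\le\|\Pi P\|^2+\|\Pi q\|^2\le\frac{13}{64}.
\]
This has two consequences. First, $\widehat V\cap\ker\bar H=\{0\}$, so
$\dim\widehat V\le\rank\bar H\le r$. Second, \eqref{eq:curv} gives
$v^\top H_kv\ge\frac{43}{64}\mu\ge\mu/2$. So there is no breakdown, and
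$\|H_kv\|\ge\frac\mu2\|v\|$ for all $v\in\widehat V$. It follows that
\begin{equation}\label{eq:clean}
  \|\Pi H_kv\|=\|\Pi(H_k-\bar H)v\|\overset{\eqref{eq:h1}}{\le}\eps\mu\|v\|
  \le2\eps\|H_kv\|\qquad\text{for all }v\in\widehat V .
\end{equation}
Under rule (B), this is (ii) for $V^+$. Under rule (A), we apply \eqref{eq:clean}
to $v=u$ and obtain (ii) for the new column, while the old columns are unchanged.
Statement (i) is unaffected, and the induction is complete.

Each rejection raises $\dim V$ by one, and no step lowers it. So there are at most
$r$ rejections.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\sigma\in(0,1)$. Suppose that
$B(x_0,7\|\nabla f_0\|/\mu)\subseteq\Omega$ and
\begin{equation}\label{eq:region}
  \theta:=\frac{L\|\nabla f_0\|}{\mu^2}\le
  \min\Big\{\frac\sigma2,\ \frac{\sqrt{1-\sigma^2}}{48\chi}\Big\}.
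\end{equation}
Then Algorithm~\ref{alg:local} with $\tau=0$ does not break down, and the following
statements hold.
\begin{enumerate}
\item All spaces $V$ and $\widehat V$ have dimension at most $r$, and at most $r$
trials are rejected during the whole run.
\item For all $k\ge0$,
\begin{equation}\label{eq:rate}
  \|\nabla f_{k+1}\|\le\frac{L}{2\sigma\mu^2(1-12\chi\theta)^2}\|\nabla f_k\|^2
  \le\frac{L}{\sigma\mu^2}\|\nabla f_k\|^2\le\frac12\|\nabla f_k\| .
\end{equation}
\item The iterates converge Q-quadratically to a point $x^*\in S$, and
$\|x_k-x^*\|\le3\|\nabla f_k\|/\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\gamma$ and $\mathcal B$ be as in Proposition~\ref{prop:core}. By (b) there is
$\bar x\in S$ with $\|x_0-\bar x\|\le\gamma/\mu$. Let $\bar H:=\nabla^2f(\bar x)$.
For $x\in\mathcal B$ we have $\|x-\bar x\|\le4\gamma/\mu$, and hence
$B(x,\|x-\bar x\|)\subseteq B(x_0,7\gamma/\mu)\subseteq\Omega$. By (a) and
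Lemma~\ref{lem:geometry},
\[
  \bar H\succeq\mu(I-\Pi),\qquad
  \|\nabla^2f(x)-\bar H\|\le4\theta\mu,\qquad
  \|\Pi\nabla f(x)\|\le6\theta\|\nabla f(x)\| .
\]
By (c) and \eqref{eq:region}, Proposition~\ref{prop:core} applies with
$\eps=6\theta$. This proves the first two statements. It also gives
\[
  \sum_{i\ge k}\|x_{i+1}-x_i\|\le\frac4{3\mu}\sum_{i\ge k}\|\nabla f_i\|
  \le\frac8{3\mu}\|\nabla f_k\| .
\]
So the iterates converge to some $x^*\in\mathcal B$, with the stated bound. The
gradient vanishes at $x^*$, and thus $x^*\in S$ by (b). Finally,
$\|\nabla f_k\|\le\max_{\mathcal B}\|\nabla^2f\|\cdot\|x_k-x^*\|$. Together with
\eqref{eq:rate}, this gives
$\|x_{k+1}-x^*\|\le3\|\nabla f_{k+1}\|/\mu=\mathcal O(\|x_k-x^*\|^2)$.
\end{proof}

The hypotheses on $x_0$ hold in a neighborhood of each point of $S\cap\Omega$. If
$r<n$, the fine level is never used. Under rule (A), all rejections together cost
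at most $r$ gradients, $3r$ Hessian--vector products and $\mathcal O(nr^2)$
operations, whatever the target accuracy.

Restarts remove the condition on $x_0$ and, in the limit, the factor $1/\sigma$.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass} hold. Suppose that there is $\rho>0$ such that
$B(x,7\|\nabla f(x)\|/\mu)\subseteq\Omega$ whenever $\|\nabla f(x)\|\le\rho$, and
that each call of the inexpensive method terminates. Run
Algorithm~\ref{alg:global} with $s\ge r$ from any $x_0$. Then the iterates converge
to a point of $S$, and
\begin{equation}\label{eq:newtonconst}
  \|\nabla f_{k+1}\|\le\big(1+o(1)\big)\frac{L}{2\mu^2}\|\nabla f_k\|^2
  \qquad(k\to\infty).
\end{equation}
Moreover, from an index
\[
  k_1=\mathcal O\Big(\log\Big(2+\frac{\chi L\|\nabla f_0\|}{\mu^2}
  +\frac{\|\nabla f_0\|}{\rho}\Big)\Big)
\]
on, no iteration fails and all levels have dimension at most $r$. The iterations
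$k_1,\dots,k$ reject at most $r(1+\log_2(k+1))$ trials in total.
\end{theorem}
\begin{proof}
By construction, $\|\nabla f_{k+1}\|\le\frac12\|\nabla f_k\|$ for all $k$. Let
$k_0$ be the smallest index such that
\[
  2^{-j}\|\nabla f_0\|\le\min\Big\{\rho,\ \frac{\mu^2}{48\chi L\sqrt{j+2}}\Big\}
  \qquad\text{for all }j\ge k_0 .
\]
It has the order claimed for $k_1$. A cycle that starts at index $j$ ends by index
$2j+1$, so some cycle starts at an index $k_1\in[k_0,2k_0]$.

Consider a cycle that starts at $j\ge k_0$. Since $\sigma_j\ge1/\sqrt2$ and
$1-\sigma_j^2=1/(j+2)$, Theorem~\ref{thm:main} applies to it. Hence the cycle has no
failure, uses dimensions at most $r$, and rejects at most $r$ trials. From one such
cycle to the next, $j+1$ doubles, which gives the count of rejections. As
$j\to\infty$ we have $\sigma_j\to1$ and $\|\nabla f_j\|\to0$, so \eqref{eq:rate}
gives \eqref{eq:newtonconst}. For $k\ge k_1$ the steps have length at most
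$\frac4{3\mu}\|\nabla f_k\|$, and these lengths are summable. The limit is
stationary. It therefore lies in $\Omega$, and by (b) in $S$.
\end{proof}

For example, suppose that $f$ has a Lipschitz gradient and satisfies the PL
inequality on $\R^n$. Then $S$ is the set of global minimizers and (b) holds on
$\R^n$ \cite{KNS}. If the Hessian is Lipschitz within a fixed distance of $S$,
Theorem~\ref{thm:global} applies with Gradient Descent as the inexpensive method.
The choice $s=n$ is always admissible.

\subsection{Strongly Convex and Nearly Low-Rank Functions}
In the setting of \cite{TPV}, no condition on the starting point is needed for the
one-step estimate.

\begin{theorem}\label{thm:strong}
Let $f$ be $\mu$-strongly convex with $L$-Lipschitz Hessian. For every $x_0$ and
$\sigma\in(0,1]$, Algorithm~\ref{alg:local} with $\tau=0$ does not break down,
rejects at most $n$ trials in total, and satisfies
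\[
  \|\nabla f_{k+1}\|\le\frac{L}{2\sigma\mu^2}\|\nabla f_k\|^2
  \qquad\text{for all }k\ge0 .
\]
If in addition $f(x)=g(Ax)+\frac{l_2}2\|x\|^2$ for a matrix $A$, a $C^2$ function
$g$ and a scalar $l_2$, then the number of rejections and the dimension of every
level are at most $\rank A+1$.
\end{theorem}
\begin{proof}
We have $H_k\succeq\mu I$, so there is no breakdown, and Lemma~\ref{lem:step}
applies with $\mu'=\mu$. Each rejection raises $\dim V$ by one. For the last claim,
let $W:=\operatorname{range}(A^\top)+\spn\{x_0\}$. If $x\in W$, then
$\nabla f(x)\in W$ and $\nabla^2f(x)W\subseteq W$. By induction, all trial points
and all levels lie in $W$.
\end{proof}

A general regularizer destroys this exact structure. The next theorem shows that
the conclusions of Theorem~\ref{thm:main} persist down to the size of the
perturbation.

\begin{theorem}\label{thm:perturbed}
Let $\sigma\in(0,1)$ and $f=f^\circ+h$, where $f^\circ$ satisfies
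Assumption~\ref{ass} and $f$ satisfies part (a) of it with the same $L$ and
$\Omega$. Suppose that $\|\nabla h\|\le\nu$ and
$\|\nabla^2h\|\le\beta\mu/(16\chi)$ on $\Omega$, where $\nu>0$. Suppose also that
$B(x_0,8\|\nabla f_0\|/\mu)\subseteq\Omega$ and
\[
  \theta:=\frac{L\|\nabla f_0\|}{\mu^2}\le
  \min\Big\{\frac\sigma2,\ \frac{\beta}{120\chi}\Big\},\qquad
  \frac{32\chi\nu}{\beta}\le\tau<\|\nabla f_0\| .
\]
Then Algorithm~\ref{alg:local} uses levels of dimension at most $r$, rejects at most
$r$ trials, and satisfies
$\|\nabla f_{k+1}\|\le\frac L{\sigma\mu^2}\|\nabla f_k\|^2$ at every accepted step.
It returns a point $y$ with $\|\nabla f(y)\|\le\tau$ after at most
$\log_2\log_2\big(\sigma\mu^2/(L\tau)\big)$ accepted steps.
\end{theorem}
\begin{proof}
Let $\gamma$ and $\mathcal B$ be as in Proposition~\ref{prop:core}, and put
$\eps:=\beta/(8\chi)$. Then $\theta\le\eps/15$ and $4\nu/\eps\le\tau<\gamma$. In
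particular $\|\nabla f^\circ(x_0)\|\le2\gamma$, so the set $S$ associated with
$f^\circ$ contains a point $\bar x$ with $\|x_0-\bar x\|\le2\gamma/\mu$. Let
$\bar H:=\nabla^2f^\circ(\bar x)$. For $x\in\mathcal B$ we have
$\|x-\bar x\|\le5\gamma/\mu$ and $B(x,\|x-\bar x\|)\subseteq\Omega$. Therefore
\[
  \|\nabla^2f(x)-\bar H\|\le5\theta\mu+\frac{\eps\mu}2\le\eps\mu .
\]
Lemma~\ref{lem:geometry}, applied to $f^\circ$, gives $\bar H\succeq\mu(I-\Pi)$ and
\[
  \|\Pi\nabla f(x)\|\le\frac{15\theta}2\big(\|\nabla f(x)\|+\nu\big)+\nu
  \le\frac\eps2\|\nabla f(x)\|+2\nu .
\]
The right-hand side is at most $\eps\|\nabla f(x)\|$ if $\|\nabla f(x)\|>\tau$. So
Proposition~\ref{prop:core} applies. By \eqref{eq:corerate}, every iterate
satisfies $\tau<\|\nabla f_k\|\le(\sigma\mu^2/L)\,2^{-2^k}$, which bounds $k$.
\end{proof}

For comparison, let $f^\circ$ be convex with $r<n$, let $\Omega$ be bounded, and let
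$h$ be a fixed smooth strongly convex regularizer multiplied by a small weight
$l_2$. The strong convexity constant of $f$ is then of order $l_2$. So the constant
in \eqref{eq:source} is of order $l_2^{-2}$, and it guarantees a contraction only
for gradients of size $\mathcal O(l_2^2)$. Theorem~\ref{thm:perturbed} gives an
earlier quadratic phase on coarse levels. Its starting threshold and its constant
do not depend on $l_2$, and it lasts until the gradient has size
$\mathcal O(l_2)$.

\subsection{A Lower Bound on the Dimension of the Levels}
We now consider arbitrary methods that see the Hessian through Galerkin models. In
its $k$-th \emph{query}, $k=0,1,\dots$, such a method chooses a point $z_k\in\R^n$
and learns $f(z_k)$ and $\nabla f(z_k)$. It then builds a subspace
$V_k\subseteq\R^n$, one direction at a time, and after each direction it learns the
Galerkin matrix of $\nabla^2f(z_k)$ on the current subspace. Every choice is a
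Borel function of a random seed and of everything learned so far. The steps need
not lie in $V_k$, and memory and arithmetic are unlimited. Let
\[
  N_k:=\#\{i<k:\dim V_i<r\},\qquad \phi:=\frac{1+\sqrt5}2 .
\]
We write $\|h\|_{C^3}$ for the largest supremum norm of $h$ and of its derivatives
up to order three.

\begin{theorem}\label{thm:lower}
Let $1\le r\le n$, and let $A\in\R^{r\times n}$ have orthonormal rows. Let
$F^\circ:\R^r\to\R$ be $\mu$-strongly convex with $L$-Lipschitz Hessian, and let
$0<\eta\le\mu/2$. There is a random function $h:\R^r\to\R$ with
$\|h\|_{C^3}\le\eta$ that has the following property. For every method as above,
run on $f(x):=(F^\circ+h)(Ax)$ with a seed independent of $h$, there is almost
surely a finite $C$ such that
\begin{equation}\label{eq:lower}
  \|\nabla f(z_k)\|\ge\exp\big(-C\,\phi^{N_k}\,2^{\,k-N_k}\big)
  \qquad\text{for all }k\ge0 .
\end{equation}
\end{theorem}

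Every realization of $f$ is convex and satisfies Assumption~\ref{ass} on $\R^n$,
with constants $\mu-\eta$ and $L+\eta$ and with rank exactly $r$.

\begin{proof}
Put $F:=F^\circ+h$. The answers for $f$ at $(z,V)$ are determined by those for $F$
at $(Az,AV)$. Also $\|\nabla f(z)\|=\|\nabla F(Az)\|$ and $\dim AV\le\dim V$. Since
the right-hand side of \eqref{eq:lower} increases with $N_k$, we may assume that
$n=r$ and $f=F$. We may also assume that $F^\circ$ is minimized at $0$.

\emph{Step 1: the random function.} Fix a smooth function $\psi$ that equals one on
$B(0,1)$ and is supported in $B(0,2)$. For each scale $j\ge1$ let
$Z_j:=(2^{-j}r^{-1/2}\mathbb Z^r)\cap B(0,2)$. Every point of $B(0,1)$ is within
distance $2^{-j-1}$ of $Z_j$. Define
\begin{equation}\label{eq:h}
  h(x):=\sum_{j\ge1}\ \sum_{\bar z\in Z_j}
  j^{-2}8^{-j}\,\psi\big(2^j(x-\bar z)\big)\,Q_{j,\bar z}\big(2^j(x-\bar z)\big),
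\end{equation}
where the $Q_{j,\bar z}$ are polynomials of degree at most two whose monomial
coefficients are independent standard normal variables.

Scale $j$ has $\mathcal O(2^{jr})$ coefficients. By the Gaussian tail bound and the
Borel--Cantelli lemma, their largest modulus is almost surely
$\mathcal O(\sqrt j)$. The supports at one scale have bounded overlap, so scale $j$
contributes $\mathcal O(j^{-3/2})$ to $\|h\|_{C^3}$. Thus the series converges
almost surely in $C^3$.

The event $E:=\{\|h\|_{C^3}\le\eta\}$ has positive probability. Indeed, a
sufficiently late tail of \eqref{eq:h} has norm at most $\eta/2$ with positive
probability, and so, independently, does the remaining finite sum. The function in
the theorem is $h$ conditioned on $E$. It suffices to work with the unconditioned
law and to prove \eqref{eq:lower} almost surely on $E$.

\emph{Step 2: a perturbation that the method has not seen.} Define
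\[
  a_k:=\min\big(\{1\}\cup\{\|z_k-z_i\|:i<k\}\big).
\]
If $k\ge1$ and $\dim V_{k-1}<r$, let $b_k$ be the same minimum taken over $i<k-1$.
Otherwise let $b_k:=a_k$. In both cases $a_k\le b_k\le1$.

Suppose that $z_k\in B(0,1)$ and $a_k>0$. Choose $j$ with
$b_k/8<2^{-j}\le b_k/4$, and choose $\bar z\in Z_j$ with
$\|z_k-\bar z\|\le2^{-j-1}$. For a polynomial $Q$ of degree at most two, let
\[
  e(x):=j^{-2}8^{-j}\,\psi\big(2^j(x-\bar z)\big)\,Q\big(2^j(x-\bar z)\big).
\]
The cutoff equals one near $z_k$, and $e$ is supported in $B(z_k,\frac58b_k)$. We
choose $Q$ so that adding a multiple of $e$ to $F$ changes no answer to the queries
$0,\dots,k-1$.

If $a_k=b_k$, no earlier point lies in the support of $e$. We take $Q(t):=t_1$ and
obtain $\|\nabla e(z_k)\|=j^{-2}4^{-j}\ge j^{-2}a_kb_k/64$.

If $a_k<b_k$, then $a_k=\|z_k-z_{k-1}\|$ and $\dim V_{k-1}<r$. Moreover, $z_{k-1}$
is the only earlier point that can lie in the support. Take a unit vector
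$u\perp V_{k-1}$, and put
\[
  v:=\frac{z_k-z_{k-1}}{a_k},\qquad \bar t:=2^j(z_{k-1}-\bar z),\qquad
  Q(t):=u^\top(t-\bar t)\cdot v^\top(t-\bar t).
\]
Since $\|\bar t\|\le9$, the coefficients of $Q$ are bounded by an absolute
constant. At $z_{k-1}$, the function $e$ and its gradient vanish. Its Hessian there
is a multiple of $uv^\top+vu^\top$, whose Galerkin matrix on $V_{k-1}$ is zero.
Since $\|u+(u^\top v)v\|^2=1+3(u^\top v)^2\ge1$, we also have
\[
  \|\nabla e(z_k)\|=j^{-2}2^{-j}a_k\|u+(u^\top v)v\|\ge j^{-2}a_kb_k/8 .
\]

In both cases $j\le\log_2(8/a_k)$. After scaling the coefficient vector of $Q$ to
unit length, we therefore have
\begin{equation}\label{eq:kappa}
  \|\nabla e(z_k)\|\ge\kappa_k:=\frac{c\,a_kb_k}{\log_2^2(8/a_k)},
\end{equation}
where $c>0$ depends only on $r$.

\emph{Step 3: the new gradient is unlikely to be small.} We claim that, for all
$k\ge0$ and $t>0$,
\begin{equation}\label{eq:smallball}
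  \mathbb P\big(z_k\in B(0,1),\ a_k>0,\ \|\nabla F(z_k)\|\le t\kappa_k\big)\le t .
\end{equation}
Fix $J$, and condition on the seed and on all coefficients at scales above $J$. The
other coefficients form a finite-dimensional standard normal vector $\zeta$. The
answers to the queries $0,\dots,k-1$ are finitely many affine functionals of
$\zeta$, each chosen from the values of the preceding ones. Let $K$ be the common
null space of their linear parts. Given the answers, the component of $\zeta$ in
$K^\perp$ is determined, and its component $\zeta_K$ in $K$ is standard normal on
$K$. This follows by induction over the functionals, because orthogonal components
of a standard normal vector are independent.

The answers also determine $z_k$, $a_k$, $b_k$ and $j$. Given them, $\nabla F(z_k)$
is an affine function of $\zeta_K$. If $z_k\in B(0,1)$, $a_k>0$ and $j\le J$, then
Step 2 provides a unit vector in $K$, and \eqref{eq:kappa} shows that the linear
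part of this function has norm at least $\kappa_k$. So the component of
$\nabla F(z_k)$ along some unit vector is normal with standard deviation at least
$\kappa_k$. Its modulus is at most $t\kappa_k$ with probability at most
$2t/\sqrt{2\pi}\le t$. Taking expectations and letting $J\to\infty$ proves
\eqref{eq:smallball}.

\emph{Step 4: a recurrence.} From now on we work on $E$. There
$\|\nabla F(x)\|\ge\mu\|x\|-\eta\ge\mu/2$ outside $B(0,1)$, and $\nabla F$ is
$\Lambda$-Lipschitz on $B(0,2)$ for some $\Lambda\ge1$. If $a_k=0$, then $z_k$
repeats an earlier point. Letting $t\to0$ in \eqref{eq:smallball}, we conclude that
almost surely no $z_k$ is stationary. Hence we may define
\[
  \gamma_k:=\min\Big\{1,\ \frac\mu2,\ \min_{i\le k}\|\nabla F(z_i)\|\Big\}>0,
  \qquad \ell_k:=\log\frac1{\gamma_k}.
\]
The sequence $(\ell_k)$ is nonnegative and nondecreasing. For $k\ge2$, put
$k':=k-2$ if $\dim V_{k-1}<r$, and $k':=k-1$ otherwise.

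Suppose that $\gamma_k<\gamma_{k-1}/2$. Then $\gamma_k=\|\nabla F(z_k)\|$ and
$z_k\in B(0,1)$. For each $i<k$, either $\|z_k-z_i\|\ge1$, or $z_i\in B(0,2)$ and
\[
  \Lambda\|z_k-z_i\|\ge\|\nabla F(z_i)\|-\gamma_k\ge\gamma_i/2 .
\]
Thus $a_k\ge\gamma_{k-1}/(2\Lambda)$ and $b_k\ge\gamma_{k'}/(2\Lambda)$. By
\eqref{eq:smallball} with $t=k^{-2}$ and the Borel--Cantelli lemma, almost surely
$\gamma_k>k^{-2}\kappa_k$ for all but finitely many such $k$. Taking logarithms,
we obtain
\begin{equation}\label{eq:rec}
  \ell_k\le\ell_{k-1}+\ell_{k'}+2\log(1+\ell_{k-1})+2\log k+C_1 .
\end{equation}
If $\gamma_k\ge\gamma_{k-1}/2$, then \eqref{eq:rec} holds for any $C_1\ge\log2$. So
\eqref{eq:rec} holds for all $k\ge2$, with a random finite constant $C_1$.

\emph{Step 5: solving the recurrence.} By \eqref{eq:rec},
$\ell_k\le4\ell_{k-1}+2\log k+C_1$, and hence $\log(1+\ell_k)=\mathcal O(k)$. There
is therefore a finite $D>0$ with $\ell_k\le\ell_{k-1}+\ell_{k'}+Dk$ for $k\ge2$. The
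increasing sequence $m_k:=\ell_k+D(k+3)$ then satisfies
\[
  m_k\le m_{k-1}+m_{k'}\le2m_{k-1}\qquad(k\ge2).
\]
Let $w_k:=m_k+m_{k-1}/\phi$. For $k\ge3$ we have $w_k\le2w_{k-1}$. If
$\dim V_{k-1}<r$, the identity $1+1/\phi=\phi$ gives the better bound
\[
  w_k\le(1+1/\phi)\,m_{k-1}+m_{k-2}=\phi\,w_{k-1}.
\]
Hence $\ell_k\le w_2\,\phi^{N_k}2^{k-N_k}$ for all $k$, which proves
\eqref{eq:lower}.
\end{proof}

\subsection{Sharpness of the Results}
If all subspaces have dimension below $r$, then $N_k=k$, and \eqref{eq:lower} limits
the order of convergence to $\phi$. More generally, a bound
$\|\nabla f(z_k)\|\le\exp(-c2^k)$ for large $k$, with $c>0$, forces $N_k$ to stay
bounded. So quadratic convergence requires dimension at least $r$ in \emph{all but
finitely many} queries.

Algorithm~\ref{alg:local} matches this bound. Its rejections amount to finitely many
queries. After the last rejection, it makes one query of dimension at most $r$ per
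iteration and has order two, the largest order that \eqref{eq:lower} permits. For
strongly convex functions we have $r=n$. A method that makes one query per
iteration can then avoid the fine level only by using further structure, as in
Theorem~\ref{thm:strong}, or by stopping at a positive tolerance, as in
Theorem~\ref{thm:perturbed}.

The error bound is also necessary for the conclusion of Theorem~\ref{thm:main}. If
its third statement holds for all $x_0$ in some set, then (b) holds on that set
with constant $\mu/3$. Finally, the region \eqref{eq:region} depends neither on $n$
nor on the largest eigenvalue of the Hessian. For rule (B) and fixed $\sigma$, it is
within a constant factor of the region $\|\nabla f\|<2\mu^2/L$ given by the
classical estimate for Newton's method under strong convexity.

\subsection{Consequences for Random Subspaces}\label{sec:rsn}
The RSN method takes the step \eqref{eq:trial} on a fresh random subspace in every
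iteration. In \cite[Theorem 4.10]{TPV} it is stated that, on strongly convex
functions, each such step satisfies a quadratic estimate with high probability, for
a sketch size that does not depend on $n$. This statement fails already for
$f(x)=\frac12\|x\|^2$. For a Gaussian sketch of size less than $n$, the ratio
$\|\nabla f_1\|/\|\nabla f_0\|$ is almost surely positive, and its distribution does
not depend on $x_0\ne0$. For any fixed $C$, the probability that
$\|\nabla f_1\|\le C\|\nabla f_0\|^2$ therefore tends to zero as $x_0\to0$.

The proof in \cite{TPV} applies the Johnson--Lindenstrauss lemma to
$\nabla f_{k+1}$, which depends on the sketch. The deterministic estimate
\eqref{eq:source} is not affected. The conclusions of \cite{TPV} ask for sketch
distributions that realize the quadratic rate. Theorem~\ref{thm:lower} with $r=n$
shows that no distribution on proper subspaces does so on all strongly convex
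functions, even if it is adapted to the past.

\section{Conclusions}
Quadratic convergence of a multilevel Newton method needs neither convexity nor
models larger than the rank of the Hessian at the solution. The look-ahead test
finds suitable levels after a number of rejections bounded by that rank, and
smaller levels do not suffice. The following questions remain.
\begin{enumerate}
\item Our estimates are Euclidean. We do not improve the affine-invariant estimate
of \cite[Theorem 4.7]{TPV} for self-concordant functions, whose test needs the full
inverse Hessian.
\item Theorem~\ref{thm:lower} measures the order per query. It does not determine
the smallest level when many queries are grouped into one iteration.
\item We do not know whether the factor $\sqrt r$ in \eqref{eq:region} is needed for
rule (A).
\item Our analysis assumes exact arithmetic, and we report no experiments. The bases
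built here are dense, so their Galerkin matrices may cost more to assemble than
those of coordinate subspaces of the same dimension.
\end{enumerate}

\end{document}
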